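\documentclass[journal,draftcls,onecolumn,12pt,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Structure-Aware Online Optimization of the Age of Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Inoue, Mandjes, and Ravner minimize the Age of Information of a queue with unknown statistics by projected gradient steps, each computed from a growing batch of observations. Their main theorem says that the update rate converges almost surely to the optimal one. It assumes a continuously differentiable objective on a compact interval whose only stationary point is its minimizer, a gradient formula that is Lipschitz in the estimated parameters, a mean squared estimation error inversely proportional to the batch size, and suitable step and batch sizes. Their proof invokes the ODE method of stochastic approximation. We give a self-contained proof of the full theorem that consists of one inequality, one induction, and one expectation. The distance to the optimum is bounded by a Lindley recursion, that is, by a queue, which receives a finite amount of work and has infinite time to process it. The inequality goes back to Dvoretzky; the simplification is that the batch sizes make the weighted errors absolutely summable, so that no martingale argument is needed. Under the same regularity assumptions, the proof also gives a bound on all late iterates at once and allows half the growth exponent for the batch size.
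\end{abstract}

\section{Introduction}

A monitor that follows a remote source through a queue needs updates often enough to stay informed, but not so often that they delay one another. The \emph{Age of Information} (AoI), the age of the newest update that the monitor holds, measures this tradeoff \cite{Kaul2012}. The best update rate depends on service and traffic statistics that the monitor may not know.

Inoue, Mandjes, and Ravner \cite{IMR} learn this rate online. Queueing theory expresses the derivative of the mean AoI through finitely many parameters. Their algorithm estimates those parameters from a batch of packets, takes a projected gradient step of Robbins--Monro type \cite{RM}, and repeats with a larger batch. Their main result \cite[Theorem~1]{IMR} is that the iterates converge almost surely to the optimal rate, under the regularity conditions recalled in Assumption~\ref{ass} below.

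The proof in \cite{IMR} bounds the conditional bias and second moment of the gradient error, and leaves convergence itself to a theorem of Kushner and Yin \cite[p.~127]{KY}. That theorem rests on the ODE method: one controls the noise by martingale estimates, interpolates the iterates in continuous time, extracts limits by the Arzel\`a--Ascoli theorem, and analyzes a projected differential equation. Borowski and Miasojedow \cite{BM} point out a gap in the equicontinuity step of the book's argument and close it for hyperrectangles, which include the interval used here.

Shorter general routes are known. One applies the almost-supermartingale theorem of Robbins and Siegmund \cite{RS} to the squared distance to the optimum; see \cite{GP} for projected, biased gradients of convex objectives. Another is Dvoretzky's theorem \cite{Dv}. Its proof by Derman and Sacks \cite{DS}, which the authors of \cite{VTSP} chose to formalize as the shortest available to them, combines a convergence theorem for martingale series, the Borel--Cantelli lemma, and a lemma on real sequences. All of these routes contain a step showing that the random errors cancel.

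Our starting point is that no cancellation is needed. The condition that \cite{IMR} imposes to make the weighted \emph{bias} summable already makes the weighted \emph{absolute error} summable. The errors may then be treated as if each pushed the iterate in the worst direction, and what remains is an elementary estimate along each sample path. We obtain the following, in each case under Assumption~\ref{ass}.
\begin{itemize}
\item We prove the convergence theorem of \cite{IMR} in full (Theorem~\ref{thm}). The proof quotes no result from stochastic approximation or martingale theory. Its only probabilistic tools are the Cauchy--Schwarz inequality and monotone convergence.
\item We read off a bound on the expected largest error over all iterations after a given one (Corollary~\ref{cor}).
\item For step sizes of order $k^{-\alpha}$ and batch sizes of order $k^{\beta}$, the theorem in \cite{IMR} requires $\alpha\in(1/2,1]$ and $\beta>2(1-\alpha)$. One more inequality shows that $\alpha\in(0,1]$ and $\beta>1-\alpha$ suffice (Proposition~\ref{prop}).
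\end{itemize}

The ingredients are classical, and the closest earlier work is \cite{Dv,DS}. Bounding an exact step by a maximum, as in \eqref{eq:exact} below, is Dvoretzky's idea, and iterating such a bound along a sample path is the method of Derman and Sacks. Summable errors are a familiar hypothesis for quasi-Fej\'er iterations \cite{CP}, growing batches are used to control gradient errors in \cite{AFM}, and deterministic analyses of stochastic approximation are developed in \cite{KH,WCK}. What we add is the observation that the theorem of \cite{IMR} lies entirely in the summable regime, and the short direct argument that results.

Section~\ref{sec:model} recalls the optimization problem. Section~\ref{sec:alg} describes the algorithm and contains the whole proof. Section~\ref{sec:appl} derives the two further results, and Section~\ref{sec:disc} comments on the scope of the argument.

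\section{Model, problem statement, leading example}\label{sec:model}

\subsection{Information Update System}

A sensor sends time-stamped packets through a server to a monitor. The AoI at time $t$ equals $t$ minus the largest time stamp received by then. Packet generation is governed by a parameter $\lambda$ in an interval $\mathcal L=[\lambda_{\min},\lambda_{\max}]$, where $0<\lambda_{\min}<\lambda_{\max}<\infty$. We write $\E_\lambda[A]$ for the stationary mean AoI when $\lambda$ is held fixed.

\subsection{Problem Statement}

The goal is to find the minimizer over $\mathcal L$ of
\[
J(\lambda):=\E_\lambda[A]+\kappa(\lambda),
\]
where the generation cost $\kappa$ is known, non-decreasing, convex, and differentiable on $\mathcal L$. The monitor does not know $\E_\lambda[A]$. It does know a function $g$ such that
\begin{equation}\label{eq:h}
h(\lambda):=J'(\lambda)=g(\lambda;\bm\theta_\lambda)+\kappa'(\lambda),
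\end{equation}
where $\bm\theta_\lambda\in\mathbb R^d$ is an unknown vector that can be estimated from received packets.

\subsection{Example}

In the first-come first-served M/GI/1 queue, $\bm\theta_\lambda$ consists of the first two moments of the service time, its Laplace--Stieltjes transform at $\lambda$, and the derivative of that transform \cite[Example~1]{IMR}. The delays $D_i$, inter-generation times $G_i$, and service times $H_i$ satisfy Lindley's recursion \cite{Lindley}
\begin{equation}\label{eq:queue}
D_i=\max\{D_{i-1}-G_i,\,0\}+H_i,
\end{equation}
so the monitor can recover the service times and estimate $\bm\theta_\lambda$ by sample means. The example serves only as an illustration, but a recursion of the form \eqref{eq:queue} will reappear in the proof. \hfill$\diamond$

\section{The Method and its Convergence}\label{sec:alg}

In iteration $k$ the system runs at $\lambda^{\step{k}}$ until the monitor has received $n^{\step{k}}$ informative packets (packets newer than all those received before). From these it computes an estimate $\hat{\bm\theta}^{\step{k}}$ of $\bm\theta_{\lambda^{\step{k}}}$ and sets
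\begin{equation}\label{eq:update}
\lambda^{\step{k+1}}:=\Pi_{\mathcal L}\Bigl[\lambda^{\step{k}}-\gamma^{\step{k}}\bigl\{g(\lambda^{\step{k}};\hat{\bm\theta}^{\step{k}})+\kappa'(\lambda^{\step{k}})\bigr\}\Bigr],\qquad k=1,2,\ldots.
\end{equation}
Here $\Pi_{\mathcal L}[x]$ is the point of $\mathcal L$ nearest to $x$, and $\lambda^{\step{1}}\in\mathcal L$ is arbitrary and may be random. The step sizes $\gamma^{\step{k}}>0$ and batch sizes $n^{\step{k}}\ge1$ are deterministic. The schedule used in \cite{IMR} is
\begin{equation}\label{eq:poly}
\gamma^{\step{k}}=c_1k^{-\alpha},\qquad n^{\step{k}}=c_2k^{\beta},\qquad c_1,c_2>0,
\end{equation}
with $\alpha\in(1/2,1]$ and $\beta>2(1-\alpha)$. Rounding $n^{\step{k}}$ to a positive integer affects none of the summability conditions below.

The hypotheses are those of \cite{IMR}.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] The map $\lambda\mapsto\E_\lambda[A]$ is finite and continuously differentiable on $\mathcal L$.
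\item[(ii)] Equation \eqref{eq:h} holds on $\mathcal L$, and the vectors $\bm\theta_\lambda$ and their estimates lie in a parameter space $\Theta\subseteq\mathbb R^d$.
\item[(iii)] The function $h$ has exactly one zero $\lambda_*$ in $\mathcal L$, and $\lambda_*$ minimizes $J$ over $\mathcal L$.
\item[(iv)] For some constant $C_1$, all $\lambda\in\mathcal L$, and all $\bm\theta,\bm\theta'\in\Theta$,
\[
|g(\lambda;\bm\theta)-g(\lambda;\bm\theta')|\le C_1\|\bm\theta-\bm\theta'\|.
\]
\item[(v)] For some constant $C_2$ and all $k\ge1$,
\[
\E\Bigl[\|\bm\theta_{\lambda^{\step{k}}}-\hat{\bm\theta}^{\step{k}}\|^2\,\Big|\,\mathcal F^{\step{k-1}},\lambda^{\step{k}}\Bigr]\le\frac{C_2}{n^{\step{k}}},
\]
where $\mathcal F^{\step{k-1}}$ is generated by the observations preceding iteration $k$.
\end{enumerate}
\end{assumption}

In \cite{IMR}, the minimality of $\lambda_*$ is stated directly after the assumption and again in the theorem. We have placed it in (iii) because it does not follow from the other conditions; see Remark~\ref{rem:min}. Note that $h$ is continuous, by (i) and because a differentiable convex function has a continuous derivative. We do not assume that $J$ is convex, that $h$ is Lipschitz, or that $\lambda_*$ is an interior point.

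\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let
\begin{equation}\label{eq:schedule}
\gamma^{\step{k}}\to0,\qquad\sum_{k=1}^\infty\gamma^{\step{k}}=\infty,\qquad\sum_{k=1}^\infty\frac{\gamma^{\step{k}}}{\sqrt{n^{\step{k}}}}<\infty.
\end{equation}
Then $\lambda^{\step{k}}\to\lambda_*$ almost surely. In particular, this holds for the schedule \eqref{eq:poly} whenever $\alpha\in(0,1]$ and $\beta>2(1-\alpha)$.
\end{theorem}

The idea is that the distance to $\lambda_*$, in excess of a tolerance $\varepsilon$, is bounded by a recursion of the form \eqref{eq:queue}. The exact gradient steps play the role of the inter-generation times and have infinite sum. The estimation errors play the role of the service times and have finite sum. The delays in such a queue tend to zero.

\begin{proof}
Put $X^{\step{k}}:=|\lambda^{\step{k}}-\lambda_*|$ and $B^{\step{k}}:=g(\lambda^{\step{k}};\bm\theta_{\lambda^{\step{k}}})-g(\lambda^{\step{k}};\hat{\bm\theta}^{\step{k}})$. By (iv), (v), and the Cauchy--Schwarz inequality,
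\begin{equation}\label{eq:error}
\E|B^{\step{k}}|\le\sqrt{\E\bigl[(B^{\step{k}})^2\bigr]}\le\frac{C}{\sqrt{n^{\step{k}}}},\qquad C:=C_1\sqrt{C_2}.
\end{equation}
By (iii), the continuous function $h$ has constant sign on each side of $\lambda_*$. Since $\lambda_*$ minimizes $J$, this is the sign of $\lambda-\lambda_*$. Fix $\varepsilon>0$. By compactness there is an $m>0$ such that $|h(\lambda)|\ge m$ for all $\lambda\in\mathcal L$ with $|\lambda-\lambda_*|\ge\varepsilon$. Let $N$ be any index such that $\gamma^{\step{k}}\max_{\mathcal L}|h|\le\varepsilon$ for all $k\ge N$.

For $k\ge N$, the exact gradient step is directed towards $\lambda_*$ and has length at most $\varepsilon$. Therefore
\begin{equation}\label{eq:exact}
\bigl|\lambda^{\step{k}}-\gamma^{\step{k}}h(\lambda^{\step{k}})-\lambda_*\bigr|
=\Bigl|X^{\step{k}}-\gamma^{\step{k}}|h(\lambda^{\step{k}})|\Bigr|
\le\max\bigl\{\varepsilon,\;X^{\step{k}}-m\gamma^{\step{k}}\bigr\}.
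\end{equation}
Indeed, if $X^{\step{k}}\le\varepsilon$, the middle expression is the distance between two numbers in $[0,\varepsilon]$. Otherwise it equals $X^{\step{k}}-\gamma^{\step{k}}|h(\lambda^{\step{k}})|$, and $|h(\lambda^{\step{k}})|\ge m$. The update \eqref{eq:update} adds $\gamma^{\step{k}}B^{\step{k}}$ to the exact step and then projects, which cannot increase the distance to $\lambda_*\in\mathcal L$. Hence
\begin{equation}\label{eq:lindley}
X^{\step{k+1}}\le\max\bigl\{\varepsilon,\;X^{\step{k}}-m\gamma^{\step{k}}\bigr\}+\gamma^{\step{k}}|B^{\step{k}}|,\qquad k\ge N.
\end{equation}

Since $\max\{\varepsilon,x+y\}\le\max\{\varepsilon,x\}+y$ for $y\ge0$, induction on $k\ge N$ gives
\begin{equation}\label{eq:unrolled}
X^{\step{k}}\le\max\Bigl\{\varepsilon,\;X^{\step{N}}-m\sum_{j=N}^{k-1}\gamma^{\step{j}}\Bigr\}+\sum_{j=N}^{k-1}\gamma^{\step{j}}|B^{\step{j}}|.
\end{equation}
The step sizes have infinite sum, so the maximum equals $\varepsilon$ for all large $k$. Thus $\limsup_kX^{\step{k}}\le\varepsilon+\sum_{j\ge N}\gamma^{\step{j}}|B^{\step{j}}|$ on every sample path. By monotone convergence and \eqref{eq:error},
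\[
\E\Bigl[\limsup_{k\to\infty}X^{\step{k}}\Bigr]\le\varepsilon+C\sum_{j=N}^\infty\frac{\gamma^{\step{j}}}{\sqrt{n^{\step{j}}}}.
\]
Let $N\to\infty$ and then $\varepsilon\downarrow0$. By \eqref{eq:schedule} the expectation is zero, so $X^{\step{k}}\to0$ almost surely. Finally, \eqref{eq:poly} satisfies \eqref{eq:schedule} when $\alpha\in(0,1]$ and $\alpha+\beta/2>1$.
\end{proof}

\begin{remark}
Theorem~\ref{thm} contains \cite[Theorem~1]{IMR} and its extension to general schedules in \cite[Remark~2]{IMR}, where $\sum_k(\gamma^{\step{k}})^2<\infty$ is required in place of $\gamma^{\step{k}}\to0$. We index the step sizes as in the proof given there. The update displayed in that paper applies $\gamma^{\step{k+1}}$ to the $k$-th estimate. This version of its theorem is covered as well, because the step sizes $c_1(k+1)^{-\alpha}$ also satisfy \eqref{eq:schedule}.
\end{remark}

\begin{remark}\label{rem:min}
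A unique zero of $h$ need not minimize $J$, and then the conclusion can fail even without noise. Take $\mathcal L=[1,3]$, $\kappa=0$, and $J(\lambda)=2-(\lambda-2)^3$, which is the mean AoI for zero delays and constant inter-generation times $2J(\lambda)$. Let $g(\lambda;\bm\theta)=-3(\lambda-2)^2$ for all $\bm\theta$. The only zero of $h$ is $2$, the minimizer is $3$, and both are fixed points of \eqref{eq:update}. So neither point is the limit for every initial value.
\end{remark}

\section{Further Applications of the Recursion}\label{sec:appl}

This section draws two more conclusions from \eqref{eq:lindley}. Neither is needed for Theorem~\ref{thm}, and we keep the notation of its proof.

\subsection{A bound on all late iterates}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm}, choose $\varepsilon$, $m$, and $N$ as in its proof. If $K>N$ satisfies $m\sum_{j=N}^{K-1}\gamma^{\step{j}}\ge\lambda_{\max}-\lambda_{\min}$, then
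\[
\E\Bigl[\sup_{k\ge K}|\lambda^{\step{k}}-\lambda_*|\Bigr]\le\varepsilon+C_1\sqrt{C_2}\sum_{j=N}^\infty\frac{\gamma^{\step{j}}}{\sqrt{n^{\step{j}}}}.
\]
\end{corollary}

\begin{proof}
Since $X^{\step{N}}\le\lambda_{\max}-\lambda_{\min}$, the maximum in \eqref{eq:unrolled} equals $\varepsilon$ for every $k\ge K$. Take the supremum over these $k$, then expectations, and use \eqref{eq:error}.
\end{proof}

\subsection{Smaller batches}

Errors that are small compared with $m$ can be absorbed by the drift in \eqref{eq:lindley}. This removes the square root from \eqref{eq:schedule}.

\begin{proposition}\label{prop}
Let Assumption~\ref{ass} hold, and let $\gamma^{\step{k}}\to0$, $\sum_k\gamma^{\step{k}}=\infty$, and $\sum_k\gamma^{\step{k}}/n^{\step{k}}<\infty$. Then $\lambda^{\step{k}}\to\lambda_*$ almost surely. In particular, this holds for \eqref{eq:poly} whenever $\alpha\in(0,1]$ and $\beta>1-\alpha$.
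\end{proposition}

\begin{proof}
The derivations of \eqref{eq:error} and \eqref{eq:lindley} did not use the last condition in \eqref{eq:schedule}. Take $N$ so large that also $m\gamma^{\step{k}}\le\varepsilon$ for $k\ge N$. Inserting $|B^{\step{k}}|\le m/2+(B^{\step{k}})^2/(2m)$ into \eqref{eq:lindley} gives
\[
X^{\step{k+1}}\le\max\Bigl\{2\varepsilon,\;X^{\step{k}}-\frac m2\gamma^{\step{k}}\Bigr\}+\gamma^{\step{k}}\frac{(B^{\step{k}})^2}{2m},\qquad k\ge N.
\]
This has the form of \eqref{eq:lindley}. The same induction, followed by the second-moment bound in \eqref{eq:error}, yields
\[
\E\Bigl[\limsup_{k\to\infty}X^{\step{k}}\Bigr]\le2\varepsilon+\frac{C^2}{2m}\sum_{j=N}^\infty\frac{\gamma^{\step{j}}}{n^{\step{j}}}.
\]
As $m$ does not depend on $N$, we may let $N\to\infty$ and then $\varepsilon\downarrow0$.
\end{proof}

\section{Discussion and concluding remarks}\label{sec:disc}

The estimates enter our proofs only through the unconditional bound \eqref{eq:error}. All three results therefore remain true if the conditioning in Assumption~\ref{ass}(v) is dropped, whatever the dependence between batches. Checking Assumption~\ref{ass} for a particular queue is a separate task, addressed in \cite[Section~IV]{IMR}, and we have not revisited it.

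The argument has two limitations. First, it ignores cancellation between errors, so it needs growing batches and cannot be expected to give sharp rates. When $\alpha>1/2$ and (v) holds in its conditional form, martingale methods apply to every $\beta>0$, since the bias vanishes and the weighted centered errors form a convergent series (the noise conditions of \cite{BM}). Second, the equality in \eqref{eq:exact} uses that the control is a scalar. The theorem of \cite{IMR} concerns a scalar control and batches that grow fast enough, so neither limitation affects it.

\end{document}
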